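# On the false discovery rate of adaptive SLOPE with correlated predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive Bayesian SLOPE (ABSLOPE) solves a sequence of SLOPE problems, lowering the penalty on predictors that look important. In simulations its False Discovery Rate (FDR) stays near the nominal level $q$ even for strongly correlated predictors, and Kos and Bogdan (2019) asked for a proof. We determine the asymptotic false discovery proportion of SLOPE and of a wide class of its reweighted versions. The design is Gaussian with an arbitrary unknown covariance matrix of bounded condition number, the Benjamini–Hochberg sequence is not inflated, and the sparsity may be nearly linear in the sample size. Apart from ties, the answer is $q+(1-q)F$, where $F$ is the false discovery proportion of a weighted LASSO applied to noiseless data. It follows that ABSLOPE attains the level $q$ for strong signals in arbitrary positions, where SLOPE does not, and for signals of mixed sizes in generic positions. When both sizes and positions are arbitrary, the FDR of every scheme in the class can tend to one.

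## 1 Introduction

We study variable selection in the linear model

$$Y=Xb^0+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),$$

where $X$ is an $n\times p$ matrix and $b^0$ has $k$ non-zero coordinates. SLOPE (Bogdan et al., 2015) penalizes least squares by the sorted $L_1$ norm $J_\lambda(b)=\sum_i\lambda_i|b|_{(i)}$. Its tuning parameters are the thresholds of Benjamini and Hochberg (1995),

$$\lambda_i=\sigma\,\Phi^{-1}\Big(1-\frac{qi}{2p}\Big),\qquad q\in(0,1),\tag{1.1}$$

and for orthogonal designs it controls FDR at level $q$.

Much less is known for other designs. Building on Su and Candès (2016), Kos and Bogdan (2019) proved that FDR tends to zero if the predictors are independent and Gaussian, the signals are strong, $k^2\log p/n\to0$, and (1.1) is multiplied by a constant above one. Hejný et al. (2023) obtained control for fixed $p$ when each irrelevant predictor is uncorrelated with all others. For independent predictors and linear sparsity, shrinkage itself creates false discoveries (Su et al., 2017; Bu et al., 2021).

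The usual remedy for shrinkage is reweighting (Zou, 2006; Candès et al., 2008). For $w\in(0,1]^p$, let $w\circ b=(w_jb_j)_j$ and define

$$\hat b(w)\in\operatorname{argmin}_b\Big\{\tfrac12\|Y-Xb\|^2+J_\lambda(w\circ b)\Big\}.\tag{1.2}$$

ABSLOPE (Jiang et al., 2022) alternates between (1.2) and a Bayesian update of $w$. Its simulated FDR is well behaved under strong correlation, and Kos and Bogdan close their article with the problem of proving asymptotic FDR control for it.

We address this problem by finding out what such procedures select. The discoveries split into two groups. The first is produced by the noise and makes up a fraction $q$ of all discoveries, whatever the covariance and the signal. The second is the support of a weighted LASSO fitted to noiseless data. FDR control thereby becomes a question about a noiseless problem, and we obtain two positive results and one negative result from it.

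Noiseless problems are known to govern exact recovery (Zhao and Yu, 2006; Bogdan et al., 2022). Reweighting and concave penalties are known to remove the bias of strong signals (Zhang, 2010; Feng and Zhang, 2019), and the contraction argument in Section 3.4 follows Zhang. Ke et al. (2020) found the polynomial orders of the selection errors of LASSO for block diagonal designs. These results do not identify the level $q$. Doing so requires the scores of the irrelevant predictors to precision $o(1/\sqrt{\log p})$, while the shrinkage acting on them has order $\sqrt{\log p}$ and the weights depend on the same data. Lemma 3.4 overcomes this difficulty.

## 2 Asymptotic Properties of Adaptive SLOPE

### 2.1 False Discovery Rate and Power

Let $S$ and $\hat S$ be the supports of $b^0$ and of an estimate. Put $R=|\hat S|$, $V=|\hat S\setminus S|$, $TR=|\hat S\cap S|$ and

$$FDP=\frac{V}{R\vee1},\qquad FDR=\mathbb E\,FDP,\qquad \Pi=\frac{\mathbb E\,TR}{k}.$$

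Throughout, $\sigma$ is known and $q$, $L>1$, $\alpha\in(0,1)$ are fixed. The rows of $X$ are i.i.d. $N(0,\Sigma/n)$ and independent of $\epsilon$. We consider any sequence of models with

$$\Sigma_{jj}=1,\qquad L^{-1}I\preceq\Sigma\preceq LI,\qquad k\to\infty,\qquad k\le p^{1-\alpha},\qquad \frac{k\log^3p}{n}\to0.\tag{2.1}$$

We write $\|\cdot\|$ for the Euclidean and operator norms, and set

$$t=\lambda_k\sim\sigma\sqrt{2\log(p/k)},\qquad \ell=\sigma\sqrt{2\log p}.$$

The abbreviation w.h.p. means "with probability tending to one".

### 2.2 Reweighting schemes

A *scheme* is a sequence of weight vectors $w^{(0)}=(1,\dots,1),w^{(1)},w^{(2)},\dots$ in $(0,1]^p$, with fits $\hat b^{(m)}=\hat b(w^{(m)})$. Thus $\hat b^{(0)}$ is SLOPE. The weights may depend on the data in any way. We use two conditions, in which $\kappa_1,\kappa_2>0$ are constants and $\eta_p\to0$.

**(W1)** $w^{(m)}_j\ge1-\eta_p/\log p$ for all but $\eta_pk$ of the indices with $|\hat b^{(m-1)}_j|\le\kappa_1\ell$.

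**(W2)** $w^{(m)}_j\le\eta_p$ whenever $|\hat b^{(m-1)}_j|\ge\kappa_2\ell$.

Condition (W1) is required only when all earlier fits have at most $k\sqrt{\log p}$ non-zero coordinates and lie within distance $\sigma p$ of $b^0$. Condition (W2) is required only when, in addition, each earlier fit has at least $k/2$ coordinates of magnitude at least $\kappa_2\ell$. The proofs verify these provisos. In statements about a fixed $m$, the conditions may also fail on an event of vanishing probability.

Our main example is ABSLOPE for complete data, with a $\mathrm{Beta}(1,p^u)$ prior, $u\ge1$, on the proportion $\theta$ of signals. Let $b$ be the current fit, and let $\lambda^{(j)}$ be the element of (1.1) matched to the rank of $w_j|b_j|$. The deterministic form of the algorithm, which Jiang et al. call SLOBE, updates $(\gamma,\theta,c,w)$ as follows.

1. Define $\gamma_j$ by $\dfrac{\gamma_j}{1-\gamma_j}=\dfrac{\theta c}{1-\theta}\exp\big\{(1-c)\lambda^{(j)}|b_j|/\sigma^2\big\}$.
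2. Put $s=\sum_j\gamma_j$ and $v=\sum_j\gamma_j\lambda^{(j)}|b_j|/\sigma^2$. Let $\theta$ be the mean of $\mathrm{Beta}(1+s,\,p^u+p-s)$. Let $c$ be the mean of the density proportional to $x^se^{-vx}$ on $[0,1]$.
3. Set $w_j=1-(1-c)\gamma_j$ and solve (1.2).

We initialize $(\theta,c)$ by step 2, with $\gamma$ the indicator of the support of SLOPE. The sampled form, taken here with unit step size, draws $\gamma_j\in\{0,1\}$, $\theta$ and $c$ from the corresponding distributions instead of using their means.

**Lemma 2.1.** *For large $p$, the deterministic form satisfies (W1) at all iterations, with any $\kappa_1<(u-1+\alpha)/2$. If $\|b^0\|_\infty\le\sigma p^\beta$ for a fixed $\beta\ge1$, it also satisfies (W2) with $\kappa_2=(u+\beta+7)/\sqrt\alpha$. If $u>1$, the sampled form has the same properties w.h.p. at each fixed iteration.*

### 2.3 Asymptotic FDR and Power

The *noiseless fit* with weights $w$ is

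$$\bar b(w)=\operatorname{argmin}_b\Big\{\tfrac12(b-b^0)'\Sigma(b-b^0)+t\sum_jw_j|b_j|\Big\}.\tag{2.2}$$

Let $\bar R,\bar V,\overline{TR}$ count all its discoveries, the false ones and the true ones. Put $\bar U=\Sigma(b^0-\bar b)$ and $\bar T=\bar U+\bar b$, so that $\bar b_j\ne0$ exactly when $|\bar T_j|>tw_j$. Call $j$ a *$\delta$-tie* if $\big||\bar T_j|-tw_j\big|\le\delta t$. Let $\Delta_0(\delta)$ and $\Delta_1(\delta)$ count the $\delta$-ties outside $S$ and in $S$.

**Theorem 2.2 (limit law).** *Assume (2.1) and (W1). Fix $m\ge0$ and $\delta>0$. Then $\hat b=\hat b^{(m)}$ and $\bar b=\bar b(w^{(m)})$ satisfy $\|\hat b-\bar b\|^2=o_P(kt^2)$ and*

$$|V-qR-\bar V|\le\Delta_0(\delta)+o_P(k),\qquad |TR-\overline{TR}|\le\Delta_1(\delta)+o_P(k).\tag{2.3}$$

*Suppose also that $\bar R/k$ is bounded away from zero w.h.p., and that the number of $\delta_p$-ties is $o_P(k)$ whenever $\delta_p\to0$. Then*

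$$FDP=q+(1-q)\,\frac{\bar V}{\bar R}+o_P(1).\tag{2.4}$$

For $m=0$ the noiseless fit is deterministic, so (2.4) gives the limiting FDR of SLOPE itself. Reweighting removes the second term when the signals are strong.

**Theorem 2.3 (strong signals in arbitrary positions).** *Assume (2.1), (W1) and (W2). Suppose that $|b^0_i|\ge(\kappa_2+2L)\ell$ for all but $o(k)$ indices $i\in S$.*

*(i) There is $C=C(L,\kappa_1)$ such that, for each fixed $m$,*

$$|FDP^{(m)}-q|\le C4^{-m}+o_P(1),\qquad TR^{(m)}/k\ge1-4^{-m-1}-o_P(1).$$

*Hence $FDR\to q$ and $\Pi\to1$ if $m\to\infty$ slowly enough.*

*(ii) Suppose that $\kappa_1\ge2L$ and that (W1) and (W2) hold at all iterations simultaneously. Then, for every $m_p\to\infty$,*

$$\sup_{m\ge m_p}\Big(|FDP^{(m)}-q|+|TR^{(m)}/k-1|\Big)\to0\quad\text{in probability.}$$

By Lemma 2.1, part (ii) covers the deterministic form of ABSLOPE with $u\ge4L+1$, however long it is run.

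**Theorem 2.4 (arbitrary signals in generic positions).** *Assume (2.1), (W1) and*

$$\sum_{j=1}^p\ \sum_{i,i'\in S,\ i\ne i'}|\Sigma_{ij}||\Sigma_{i'j}|=o(k).\tag{2.5}$$

*Fix $m\ge0$ and $\delta>0$. Then $V=qR+o_P(k)$, and all but $o_P(k)$ of the predictors with $|b_i^0|\ge(1+\delta)t$ are discovered. If these form a non-vanishing fraction of $S$, then $FDR\to q$.*

**Theorem 2.5 (no control in general).** *For every $L>1$ and every sequence $(n,p,k)$ as in (2.1), there are $\Sigma$ and $b^0$ satisfying (2.1) such that $FDR\to1$ for every scheme satisfying (W1) and every fixed $m$.*

**Remark 2.6 (the design matrix).** The procedures do not use $\Sigma$. Theorems 2.2 and 2.3 require no irrepresentable condition and no sparsity of $\Sigma$ or $\Sigma^{-1}$. For a uniformly random support, the left side of (2.5) has mean at most $(k^2/p)\max_j(\sum_i|\Sigma_{ij}|)^2$. So (2.5) holds for almost all supports if the rows of $\Sigma$ have $L_1$ norm $o(\sqrt{p/k})$. This includes $\Sigma_{ij}=\rho^{|i-j|}$ for every fixed $|\rho|<1$.

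**Remark 2.7 (the signal strength).** The threshold $t$ in Theorem 2.4 is the boundary for testing with FDR control even in the orthogonal model (Abraham et al., 2024). By comparison, tests based on the debiased LASSO (Javanmard and Javadi, 2019) have standard errors larger by the factor $(\Sigma^{-1})_{jj}^{1/2}$.

### 2.4 An example

The following design is the classical violation of the irrepresentable condition (Zhao and Yu, 2006). There are $\lfloor k/\nu\rfloor$ independent blocks. Each has $\nu$ uncorrelated relevant predictors and one irrelevant *hub*, whose correlation with each of them is $\rho>0$. All other predictors are independent. The eigenvalues of $\Sigma$ are $1$ and $1\pm\rho\sqrt\nu$. Assume $\nu\rho^2<1<\nu\rho$, and let all non-zero coefficients equal $xt$.

*Strong signals.* Let $x>x_0=(1-\rho)/(1-\nu\rho^2)$ and $w\equiv1$. The noiseless fit gives the coefficient $(x-x_0)t$ to each relevant predictor of a block, and $t(\nu\rho-1)/(1-\nu\rho^2)>0$ to the hub. The FDR of SLOPE therefore tends to $q+(1-q)/(\nu+1)$, however large $x$ is. For $\nu=2$, $\rho=0.6$ and $q=0.1$ this limit is $0.4$. For large $x$, Theorem 2.3 gives the limit $0.1$ for ABSLOPE.

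*Weak signals.* Let $\nu\rho\ge4$ and $x=2/(\nu\rho)$. Consider a block whose relevant predictors have weights at least $3/4$ and whose hub has any weight $w_0$. The noiseless fit equals $(2-w_0)t$ at the hub and zero elsewhere. Indeed, the score $\bar U$ then equals $w_0t$ at the hub, and $t(x-\rho(2-w_0))\in[0,t/2]$ at each relevant predictor. Lowering the weight of the hub only increases its coefficient.

## 3 Roadmap of the Proof

From now on $\sigma=1$. Lemmas 2.1 and 3.1–3.4 are proved in the Appendix.

### 3.1 Support of the weighted SLOPE estimator

Write $h=\hat b-b^0$, $U=X'(Y-X\hat b)$ and $g_j=U_j/w_j$. Optimality in (1.2) means that $g\in\partial J_\lambda(w\circ\hat b)$, that is,

$$\sum_{i\le r}|g|_{(i)}\le\sum_{i\le r}\lambda_i\quad\text{for all }r,\qquad g'(w\circ\hat b)=J_\lambda(w\circ\hat b).\tag{3.1}$$

Perturbing one coordinate, as in Theorem 3.2 of Kos and Bogdan, gives

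$$\operatorname{sign}(\hat b_j)\,g_j\ge\lambda_R\quad(j\in\hat S),\qquad |g_j|\le\lambda_{R+1}\quad(j\notin\hat S).\tag{3.2}$$

Put $\xi=X'\epsilon$ and $\zeta=\sqrt n\,\xi/\|\epsilon\|$. Conditioning on $\epsilon$ shows that $\zeta\sim N(0,\Sigma)$. Let $N(x)=\#\{j:|\zeta_j|>x\}$ and $\mu(x)=\mathbb EN(x)$.

**Lemma 3.1.** *(a) For large $p$, we have $(\sqrt\alpha-o(1))\ell\le t\le\lambda_1\le\ell$ and $\sum_i(\lambda_i-t)_+^2=o(k)$. Also $\lambda_r\ge t-o(1)$ for $r\le k\log^4p$, and $\mu(\lambda_r+x)=qr\,e^{O(t|x|)}$ uniformly in $r\le p$ and $|x|\le\lambda_p$.*

*(b) W.h.p. $\|\zeta\|_\infty\le\ell$ and $\|\xi-\zeta\|_\infty\le t^{-2}$. Moreover, $\sup_{x\ge0}|N(x)-\mu(x)|/(\mu(x)+k)=o_P(1)$.*

The set of relaxed weights is

$$E=E(w)=\{j:w_j<1-\eta_p/\log p\}.$$

**Lemma 3.2.** *For every constant $A$ there are $C_A$ and $\delta_p\to0$ such that w.h.p. the following holds for all $w$ with $|E|\le Ak$. The solution of (1.2) is unique, $R\le C_Ak\log^2p$, $\|h\|^2\le C_Akt^2$, and*

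$$U=\zeta-\Sigma h+e,\qquad \max_{|J|\le R+k}\|e_J\|^2\le\delta_p^3(R+k)/t^2.\tag{3.3}$$

*In particular, at most $\delta_p(R+k)$ coordinates of $e$ exceed $\delta_p/t$ in magnitude.*

### 3.2 Discoveries produced by the noise

A set chosen from a small family cannot contain many large noise coordinates.

**Lemma 3.3.** *Let $\mathcal F$ be a deterministic family of index sets of size at most $k\log^4p$, and fix $\delta>0$. Then w.h.p.*

$$\max_{J\in\mathcal F}\#\{j\in J:|\zeta_j|>\delta t\}\le\frac{C_\delta\log|\mathcal F|+k}{\log p}.$$

Call a random set *simple* if w.h.p. it belongs to a deterministic family of $e^{o(k\log p)}$ sets of size $O(k)$. Call a random vector *simple* if its distance from a deterministic family of $e^{o(k\log p)}$ vectors of norm $O(\sqrt k\,t)$ is $o_P(\sqrt k\,t)$. We need three properties.

- **(S1)** The set $S$ is simple, and so is every random set of size $o_P(k)$. Finite unions and random subsets of simple sets are simple.
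- **(S2)** If $x$ is simple, then so are $\Sigma x$ and $\{j:|x_j|>\delta t\}$ for each $\delta>0$.
- **(S3)** If $\Gamma$ is simple, then $\#\{j\in\Gamma:|\zeta_j|>\delta t\}=o_P(k)$ for each $\delta>0$, and $\|\zeta_\Gamma\|^2=o_P(kt^2)$.

Property (S1) follows by counting. For (S2), let $y$ be the approximant of $x$. The level set lies in the union of $\{j:|y_j|>\delta t/2\}$ and a set of size $o_P(k)$. Property (S3) follows from Lemma 3.3 and $\|\zeta\|_\infty\le\ell$.

The next lemma is the key step. On the coordinates where the noise is nearly large enough to cause a discovery, $\Sigma$ acts like the identity, even on vectors chosen after seeing the data.

**Lemma 3.4.** *There are constants $\delta_0\in(0,1/4)$ and $C$ with the following property. Put*

$$H=\{j:|\zeta_j|>(1-\delta_0)t\}.$$

*Fix $A\ge1$, and let $\mathcal G$ be a deterministic family of sets of size at most $Ak$. Then w.h.p., for all $\Gamma\in\mathcal G$ and all $x$ supported on $\Gamma\cup H$ with $\|x\|^2\le Akt^2$,*

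$$\#\big\{j\in H:\ j\in\Gamma\ \text{ or }\ |(\Sigma x)_j-x_j|>t^{-2}\big\}\le C\,\frac{\log|\mathcal G|}{\log p}+o(k).$$

Define $\Gamma(w)=S\cup E\cup(\hat S\setminus H)$. Then $h$ is supported on $\Gamma(w)\cup H$.

**Proposition 3.5.** *(a) For every $A$ there is $C_A$ such that w.h.p. $R\le C_Ak$ for all $w$ with $|E|\le Ak$.*

*(b) If $w$ is random and $\Gamma(w)$ is simple, then $|\hat S\cap H|=qR+o_P(k)$.*

*Proof.* If $j\in\hat S\setminus(H\cup E)$, then $|U_j|\ge t-o(t)$ by (3.2). Hence

$$|(\Sigma h)_j|+|e_j|>\delta_0t/2.\tag{3.4}$$

Lemma 3.2 gives $\|\Sigma h\|^2+\|e_{\hat S}\|^2=O(kt^2)$. Therefore $|\Gamma(w)|\le A'k$ for a constant $A'$.

Call $j\in H$ *regular* if $j\notin\Gamma(w)$, $|(\Sigma h)_j-h_j|\le t^{-2}$ and $|e_j|\le\delta_p/t$. For such $j$ we have $h_j=\hat b_j$, so (3.3) gives

$$U_j+\hat b_j=\zeta_j+o(1/t).$$

By (3.2), a selected regular index satisfies $|\zeta_j|\ge\lambda_R-o(1/t)$. An unselected one satisfies $|\zeta_j|\le\lambda_{R+1}+o(1/t)$. Every index with $|\zeta_j|>\lambda_{R+1}$ lies in $H$. Lemma 3.1 now yields

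$$\big||\hat S\cap H|-qR\big|\le\#\{\text{irregular }j\in H\}+o(R+k).\tag{3.5}$$

For (a), apply Lemma 3.4 to the family of all sets of size at most $A'k$. There are $O(k)+o(R)$ irregular indices. Thus

$$R\le|\Gamma(w)|+|\hat S\cap H|\le(q+o(1))R+O(k),$$

and $R=O(k)$. For (b), use the family that makes $\Gamma(w)$ simple. The right side of (3.5) is then $o_P(k)$. ∎

### 3.3 Proof of Theorem 2.2

We first record two facts about (2.2). Its optimality conditions are $\bar U_j\in tw_j\,\partial|\bar b_j|$. For $x=b^0-\bar b$ they give $x'\Sigma x=x'\bar U\le t\|w_S\|\|x\|$, because the terms outside $S$ are non-positive. Consequently

$$\|\bar b-b^0\|\le Lt\|w_S\|,\qquad\|\bar U\|\le Lt\|w_S\|,\qquad\operatorname{supp}\bar b\subseteq E\cup\{j:|\bar U_j|>t/2\}.\tag{3.6}$$

Next, for any $b^*$, let $a_j$ be the distance of $(\Sigma(b^0-b^*))_j$ from $tw_j\,\partial|b^*_j|$. Monotonicity of the subdifferential gives

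$$\|b^*-\bar b\|\le L\,\|a_{\operatorname{supp}(b^*-\bar b)}\|.\tag{3.7}$$

**Proposition 3.6.** *Let $w$ be random, with $E(w)$ simple. Then $h$ is simple, $\|\hat b-\bar b\|^2=o_P(kt^2)$, and (2.3) holds.*

*Proof. Step 1: the noiseless fit is simple.* Let $w'$ equal $1$ outside $E$. On $E$, let it be $w$ rounded up to a multiple of $1/\lceil t\rceil$. W.h.p. $w'$ lies in a deterministic family of size $e^{o(k\log p)}$. By (3.6), both $\bar b(w)$ and $\bar b(w')$ have $O(k)$ non-zero coordinates. Since $t\|w-w'\|_\infty\le1$, (3.7) gives $\|\bar b(w)-\bar b(w')\|=O(\sqrt k)$. Hence $\bar b-b^0$ and $\bar U$ are simple. By (3.6), so is $\Gamma=E\cup\operatorname{supp}\bar b$.

*Step 2: the two fits are close.* By Proposition 3.5(a), $d=\hat b-\bar b$ has $O(k)$ non-zero coordinates w.h.p. By (3.3),

$$L^{-1}\|d\|^2\le d'\Sigma d=d'(\zeta+\bar U-U)+d'e,$$

and $d'e=o(\sqrt k)\|d\|$. We split the first term on the right according to whether $j\in\Gamma$.

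By (3.2), the distance of $U_j$ from $tw_j\,\partial|\hat b_j|$ is at most $(|g_j|-t)_++o(1)$. So monotonicity gives

$$d_j(\zeta_j+\bar U_j-U_j)\le|d_j|\big(|\zeta_j|+(|g_j|-t)_++o(1)\big).$$

The majorization (3.1) implies $\sum_j(|g_j|-t)_+^2\le\sum_i(\lambda_i-t)_+^2=o(k)$. Together with (S3), this bounds the sum over $\Gamma$ by $o_P(\sqrt k\,t)\|d\|$.

For $j\notin\Gamma$ we have $d_j=\hat b_j$, and (3.2) gives

$$d_j(\zeta_j+\bar U_j-U_j)\le|d_j|\big(|\zeta_j|+|\bar U_j|-t+o(1)\big)_+.$$

Fix $\delta>0$ and recall that $|\bar U_j|\le t$. By Lemma 3.1, (S2) and (S3), all but $o_P(k)$ indices satisfy both $|\zeta_j|\le(1+\delta)t$ and $\min(|\zeta_j|,|\bar U_j|)\le\delta t$. For these indices the bracket is at most $3\delta t$. For the others it is $O(t)$. The sum outside $\Gamma$ is therefore at most $(C\delta+o_P(1))\sqrt k\,t\|d\|$.

As $\delta$ is arbitrary, $\|d\|^2=o_P(kt^2)$. In particular, $h=d+(\bar b-b^0)$ is simple.

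*Step 3: counting.* By (3.4) and (S2), $\Gamma(w)$ is simple. Proposition 3.5(b) gives $|\hat S\cap H|=qR+o_P(k)$, and (S3) gives $|S\cap H|=o_P(k)$. We claim that, up to $o_P(k)$ indices,

$$\{j:|\bar T_j|>(w_j+\delta)t\}\ \subseteq\ \hat S\setminus H\ \subseteq\ \{j:|\bar T_j|\ge(w_j-\delta)t\}.$$

The left set equals $\{j:|\bar b_j|>\delta t\}$. All but $o_P(k)$ of its elements are selected, by Step 2, and lie outside $H$, by (S3).

For the right inclusion, note that every $j\in\hat S$ satisfies

$$w_jt-o(1)\le|U_j|\le|\bar U_j|+|\zeta_j|+|(\Sigma d)_j|+|e_j|.$$

The set $\hat S\setminus H$ is simple. So on this set each of the last three terms is at most $\delta t/4$, apart from $o_P(k)$ indices. Since $|\bar T_j|\ge|\bar U_j|$, the claim follows.

The support of $\bar b$ lies between the same two sets, and their difference consists of $\delta$-ties. This proves (2.3). ∎

*Proof of Theorem 2.2.* Write $E_m=E(w^{(m)})$, so that $E_0=\emptyset$. Suppose that $E_0,\dots,E_m$ are simple. By Lemma 3.2 and Proposition 3.5(a), the proviso of (W1) holds w.h.p. Thus $E_{m+1}$ is contained in the union of $S$, the set $\{j:|h^{(m)}_j|>\kappa_1\ell\}$, and at most $\eta_pk$ further indices. This union is simple by Proposition 3.6. By induction, that proposition applies at every fixed iteration.

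Since (2.3) holds for each $\delta>0$, it holds for some $\delta_p\to0$. If ties are negligible, then $V=qR+\bar V+o_P(k)$ and $TR=\overline{TR}+o_P(k)$. Adding these gives $(1-q)R=\bar R+o_P(k)$, and (2.4) follows. ∎

### 3.4 Proofs of Theorems 2.3–2.5

*Proof of Theorem 2.3.* Let $Q_m=\{i\in S:w_i^{(m)}>\eta_p\}$. Then $\|w^{(m)}_S\|^2\le|Q_m|+o(k)$. The signal assumption and (W1) give

$$\#\{i\in S:|\hat b^{(m)}_i|<\kappa_2\ell\}\le\frac{\|h^{(m)}_S\|^2}{4L^2\ell^2}+o(k),\qquad |E_{m+1}\setminus S|\le\frac{\|h^{(m)}_{S^c}\|^2}{\kappa_1^2\ell^2}+o(k).\tag{3.8}$$

The first count bounds $k-TR^{(m)}$. As long as it stays below $k/2$, (W2) applies, and it bounds $|Q_{m+1}|$ as well. Also, an index outside $E$ that is counted by $\bar V$ or by $\Delta_0(1/4)$ has $|\bar U_j|\ge t/2$. By (3.6),

$$\max\{\bar V,\Delta_0(1/4)\}\le|E\setminus S|+4L^2\|w_S\|^2.\tag{3.9}$$

(i) Theorem 2.2 and (3.6) give $\|h^{(m)}\|^2\le L^2\ell^2|Q_m|+o_P(k)$. By (3.8) and induction,

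$$|Q_m|\le4^{-m}k+o_P(k),\qquad k-TR^{(m)}\le4^{-m-1}k+o_P(k),\qquad |E_m\setminus S|\le C4^{-m}k+o_P(k).$$

Now (2.3) and (3.9) give $|V-qR|\le C4^{-m}k+o_P(k)$. Since $R\ge k/2$ w.h.p., (i) follows.

(ii) Work on the events of Lemma 3.2 and Proposition 3.5(a) with $A=3$. Assume also that $\|\zeta\|_\infty\le\ell$ and

$$\|\zeta_S\|^2+\sum_j(|\zeta_j|-t)_+^2\le kt.$$

The last bound holds w.h.p. by Markov's inequality. None of these events depends on $m$.

Consider the identity $h'\Sigma h=h'(\zeta-U+e)$. By (3.1) and (3.2), $h_j(\zeta_j-U_j)$ is at most $|h_j|$ times

- $|\zeta_j|+w_j\ell$, if $j\in S$;
- $\ell$, if $j\in E\setminus S$;
- $(|\zeta_j|-t)_++o(1)$, otherwise.

Put $x_m=|Q_m|+|E_m\setminus S|$. Whenever $x_m\le2k$, the Cauchy–Schwarz inequality gives $\|h^{(m)}\|^2\le L^2\ell^2x_m+o(k\ell^2)$, uniformly in $m$. As $\kappa_1\ge2L$, (3.8) yields $x_{m+1}\le x_m/4+o(k)$. Starting from $x_0=k$, we obtain $x_m\le4^{-m}k+o(k)$ for all $m$ simultaneously.

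Hence, for any random index $M\ge m_p$, the set $E_M$ is simple and $x_M=o_P(k)$. Proposition 3.6, (3.8) and (3.9) show that $FDP^{(M)}\to q$ and $TR^{(M)}/k\to1$ in probability. To finish, let $M$ be the first $m\ge m_p$ at which the expression in (ii) exceeds a given $\delta>0$, or $m_p$ if there is none. ∎

*Proof of Theorem 2.4.* Put $r_j=\sum_{i\in S}|\Sigma_{ij}|-\max_{i\in S}|\Sigma_{ij}|$. The inner sum in (2.5) is at least $r_j^2$, so $\|r\|^2=o(k)$. We argue by induction, with the hypothesis $|E_m\setminus S|=o_P(k)$. It holds for $m=0$.

Let $b^*_i=\operatorname{sign}(b_i^0)(|b_i^0|-tw_i)_+$ and $x=b^0-b^*$. Then $x$ is supported on $S$, and $x_i\in tw_i\,\partial|b^*_i|$. The off-diagonal entries of $\Sigma$ are at most $1-1/L$ in magnitude. Therefore

$$|(\Sigma x)_j-x_j|\le tr_j\quad(j\in S),\qquad|(\Sigma x)_j|\le t(1-1/L+r_j)\quad(j\notin S).$$

In (3.7) we thus have $a_j\le tr_j+t\,\mathbb 1\{j\in E_m\setminus S\}$. It follows that $\|\bar b-b^*\|^2=o_P(kt^2)$, and then that $\|\hat b-b^*\|^2=o_P(kt^2)$.

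The second of these bounds proves the claim about power. Together with (W1), it also gives the induction hypothesis at $m+1$. The first bound shows that $|\bar T_j|\le(1-1/(2L))t$ for all but $o_P(k)$ indices outside $S$. Hence $\bar V+\Delta_0(1/(4L))=o_P(k)$, and (2.3) completes the proof. ∎

*Proof of Theorem 2.5.* Take the weak signals of Section 2.4, with $\rho\sqrt\nu=1-1/L$ and a fixed $\nu$ so large that $\nu\rho\ge4$. Suppose that all but $o_P(k)$ relevant predictors have weights at least $3/4$. This holds for $m=0$.

Problem (2.2) separates over the blocks, so the calculation in Section 2.4 applies to all but $o_P(k)$ of them. Thus $\overline{TR}+\Delta_1(1/8)=o_P(k)$, and $TR=o_P(k)$ by (2.3). The bound $\|\hat b-\bar b\|^2=o_P(kt^2)$ shows that $k/\nu-o_P(k)$ hubs are selected. Hence $FDP\to1$ in probability. The same bound and (W1) give the hypothesis on the weights at iteration $m+1$. ∎

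## 4 Discussion

For well-conditioned Gaussian designs, the Benjamini–Hochberg sequence spends its whole error budget on the noise. Correlation leaves that part unchanged, and any excess over $q$ comes from a problem without noise. This explains the good behavior of ABSLOPE when the signals are strong or randomly placed. It also shows what reweighting cannot repair: an irrelevant predictor can stand in for several weak signals, and lowering the penalty on selected variables does not remove it.

The results have limits. The remainder $o_P(k)$ says nothing about FDR when there are only $o(k)$ discoveries. For the prior $\mathrm{Beta}(1,p)$ we control a fixed or slowly growing number of iterations, and an unlimited number requires a larger $u$. We have not treated the averaging phase of the sampled algorithm, its update of $\sigma$, or missing data. Designs with a common factor violate the bound on $\|\Sigma\|$ and would need a different version of Lemma 3.4.

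## 5 Appendix

*Proof of Lemma 3.1.* For $x\ge0$, the hazard rate $\phi(x)/(1-\Phi(x))$ lies between $x$ and $x+1$. This gives the formula for $\mu$, and also $\lambda_i-\lambda_r\le\log(r/i)/\lambda_r$ for $i<r$. Furthermore, $\mu(\ell)\to0$, and $\lambda_r\sim\sqrt{2\log(p/r)}$ for $r\le k\log^4p$. These facts imply (a) and the bound on $\|\zeta\|_\infty$. Since $\|\epsilon\|/\sqrt n=1+O_P(n^{-1/2})$ and $n/\log^3p\to\infty$, the bound on $\xi-\zeta$ follows.

The function $\mathbb 1\{|z|>x\}$ is even, so its Hermite expansion has no linear term. The covariance of its values at $\zeta_i$ and $\zeta_j$ is therefore at most $\Sigma_{ij}^2\,\mu(x)/p$. As $\operatorname{tr}\Sigma^2\le Lp$, we get $\operatorname{Var}N(x)\le L\mu(x)$.

Fix $\delta>0$ and consider the points at which $\mu(x)=\delta k(1+\delta)^i$, $i\ge0$. By Chebyshev's inequality, $|N-\mu|\le\delta\mu$ at all of them with probability $1-O(1/k)$. Monotonicity of $N$ and $\mu$ then gives $|N-\mu|\le C\delta(\mu+k)$ everywhere. ∎

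*Proof of Lemma 3.2.* Let $G=X'X$. The singular values of an $n\times s$ standard Gaussian matrix lie within $\sqrt s+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Vershynin, 2012, Corollary 5.35). By a union bound, w.h.p.

$$\|G_{II}-\Sigma_{II}\|\le C\sqrt{|I|\log p/n}\qquad\text{for all }|I|\le n/\log p.\tag{5.1}$$

By Lemma 3.1, there are $c_0>0$ and $q_1<1$ such that w.h.p.

$$\#\{j:|\xi_j|\ge\lambda_r-c_0/t\}\le q_1r+k\qquad\text{for all }r\le p.\tag{5.2}$$

We work on these events and those of Lemma 3.1(b).

Let $\Gamma=S\cup E$ and $K=4\lceil A_1k\log^2p\rceil$, where $A_1$ is a large constant chosen below. The constants $C$ in Steps 1 and 2 do not depend on $A_1$. Among all sets $I\supseteq\Gamma$ of size $K$, choose one for which (1.2), restricted to vectors supported on $I$, has the smallest value. Let $b$ be the restricted minimizer, and define $h,U,g$ from $b$. We will show that $b$ is the global minimizer. This passage through a restricted problem is in the spirit of Su and Candès (2016).

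*Step 1: the size of $h$.* The subgradient inequality and the rearrangement inequality give

$$\sum_{j\notin\Gamma}b_jU_j\ \ge\ J_\lambda(w\circ b)-J_\lambda((w\circ b)_\Gamma)\ \ge\ \Big(1-\frac{\eta_p}{\log p}\Big)\sum_i\lambda_{|\Gamma|+i}\,|b_{\Gamma^c}|_{(i)}.$$

Hence

$$\sum_{j\notin\Gamma}h_j(\xi_j-U_j)\le\sum_i\big(|\xi|_{(i)}-\lambda_{|\Gamma|+i}+c_0/t\big)\,|b_{\Gamma^c}|_{(i)}.$$

By (5.2), the bracket is negative for $i\ge Ck$. For smaller $i$ it is at most $Ct$. On $\Gamma$ we have $|\xi_j-U_j|\le Ct$. So, by (5.1),

$$\frac{\|h\|^2}{2L}\le h'Gh=h'(\xi-U)\le C\sqrt k\,t\,\|h\|,$$

and $\|h\|^2\le Ckt^2$.

*Step 2: the tail of $g$.* By (5.1), any $K$ coordinates of $Gh$ have squared norm at most $Ckt^2$. If $A_1$ is large, it follows that at most $Ck\log^2p$ coordinates of $Gh$ exceed $c_0/(2t)$ in magnitude. If $j\notin E$ and $|g_j|\ge\lambda_r$, then $|U_j|\ge\lambda_r-c_0/(2t)$. Since $U=\xi-Gh$, (5.2) gives

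$$\#\{j:|g_j|\ge\lambda_r\}\le q_1r+Ck\log^2p.$$

For large $A_1$ we conclude that

$$|g|_{(r)}<\lambda_r\qquad\text{for all }r\ge K/4.\tag{5.3}$$

By (3.2), applied within $I$, the vector $b$ has fewer than $K/4$ non-zero coordinates.

*Step 3: global optimality.* Choose a set $I'$ of size $K$ that contains $\Gamma$, the support of $b$, and the $K/4$ largest coordinates of $|g|$. By the choice of $I$, the vector $b$ is also optimal on $I'$. So the equality in (3.1) holds, as do the inequalities for $r\le K/4$. The remaining inequalities follow from (5.3). Thus $b$ solves (1.2).

All solutions share $Xb$, and hence $g$. By (3.2) and (5.3), each has fewer than $K/4$ non-zero coordinates. By (5.1) they coincide.

*Step 4: the remainder.* We have $e=(\xi-\zeta)+(\Sigma-G)h$. For $|J|\le R+k$, (5.1) gives

$$\|e_J\|^2\le2(R+k)t^{-4}+C(R+k)\,\frac{kt^2\log p}{n}=o\big((R+k)/t^2\big),$$

where the last step uses $k\log^3p/n\to0$. ∎

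*Proof of Lemma 3.3.* Let $d$ be the smallest integer exceeding the stated bound. A signed sum of $d$ coordinates of $\zeta$ has variance at most $Ld$. So $d$ given coordinates all exceed $\delta t$ in magnitude with probability at most $2^d\exp(-d\delta^2t^2/(2L))$.

Since $d\ge k/\log p$, each $J\in\mathcal F$ has at most $(3\log^5p)^d$ subsets of size $d$. For large $p$, the failure probability is therefore at most $|\mathcal F|\,p^{-2cd}$, where $c=c(\delta,L,\alpha)>0$. With $C_\delta=1/c$, this is at most $p^{-cd}\to0$. ∎

*Proof of Lemma 3.4.* We use the following case of Theorem 1.1 of Tropp (2008). Let $\Omega$ be a symmetric $p\times p$ matrix with zero diagonal, and let the set $B$ contain each index independently with probability $\pi$. Then

$$\mathbb E\|\Omega_{BB}\|\le C\Big(\log p\,\max_{i,j}|\Omega_{ij}|+\big(\sqrt{\pi\log p}+\pi\big)\|\Omega\|\Big).\tag{5.4}$$

Bounds of this kind are normally applied to a random support of the signal, as in Candès and Plan (2009). Here the randomness comes from the noise.

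*Step 1: most of $H$ lies in an i.i.d. set.* On an enlarged probability space, write $\zeta=\zeta'+\zeta''$, where $\zeta'\sim N(0,\Sigma-L^{-1}I)$ and $\zeta''\sim N(0,L^{-1}I)$ are independent. The set $B=\{j:|\zeta''_j|>\delta_0t\}$ contains each index independently, with probability $\pi\le p^{-c}$ for some $c>0$.

Call distinct indices $i,j$ *neighbors* if $|\Sigma_{ij}|>t^{-8}$. Each index has at most $L^2t^{16}$ neighbors. Let $Z$ consist of the indices with $|\zeta'_j|>(1-2\delta_0)t$, together with the elements of $H$ that have a neighbor in $H$. Then $H\setminus Z\subseteq B$.

We have $\operatorname{Var}\zeta'_j=1-1/L$, and $\operatorname{Var}(\zeta_i\pm\zeta_j)\le2(2-1/L)$ for $i\ne j$. Therefore

$$\mathbb E|Z|\le2p\exp\Big(-\frac{(1-2\delta_0)^2t^2}{2(1-1/L)}\Big)+4L^2t^{16}p\exp\Big(-\frac{(1-\delta_0)^2t^2}{2-1/L}\Big).$$

Choose $\delta_0$ so small that both exponents are below $-(1+c')t^2/2$ for some $c'>0$. Since $p\,e^{-t^2/2}=O(kt)$, we get $\mathbb E|Z|=o(k)$. Thus w.h.p. $|Z|\le z_p$ for a deterministic $z_p=o(k)$.

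*Step 2: interactions within $H\setminus Z$.* Obtain $\Omega$ from $\Sigma$ by setting the diagonal and all entries between neighbors to zero. Then $\|\Omega\|=O(t^{16})$, and (5.4) gives $\mathbb E\|\Omega_{BB}\|=O(t^{-6})$. So $\|\Omega_{BB}\|\le t^{-5}$ w.h.p.

Split $x=x^{(1)}+x^{(2)}$, where $x^{(1)}$ is the restriction of $x$ to $\Gamma\cup Z$. Then $x^{(2)}$ is supported on $H\setminus Z\subseteq B$. For $j\in H\setminus(\Gamma\cup Z)$,

$$(\Sigma x)_j-x_j=(\Sigma x^{(1)})_j+(\Omega x^{(2)})_j.$$

The last term has squared norm at most $Akt^{-8}$ on $B$. So it exceeds $t^{-2}/3$ in magnitude at only $O(kt^{-4})$ of these indices.

*Step 3: the influence of $\Gamma\cup Z$.* For each $\Gamma\in\mathcal G$ and each set $Z'$ of size at most $z_p$, take a $\sqrt k\,t^{-3}$-net of the ball of radius $\sqrt{Ak}\,t$ in $\mathbb R^{\Gamma\cup Z'}$. The logarithm of the total number of pairs $(\Gamma,y)$, with $y$ a net point, is at most

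$$\log|\mathcal G|+z_p\log(p+1)+O(k\log t)=\log|\mathcal G|+o(k\log p).$$

Let $y$ be the net point approximating $x^{(1)}$. Only $O(kt^{-2})$ coordinates of $\Sigma(x^{(1)}-y)$ exceed $t^{-2}/3$ in magnitude. So, apart from $o(k)$ indices, every index counted in the lemma belongs to

$$J(\Gamma,y)=\Gamma\cup\{j:|(\Sigma y)_j|>t^{-2}/3\}.$$

These sets are deterministic and have size $O(kt^6)\le k\log^4p$. Lemma 3.3 with $\delta=1/2$ bounds their intersections with $H$ as required. ∎

*Proof of Lemma 2.1.* Put $\tilde k=k\sqrt{\log p}$, and assume the proviso of (W1). We begin with the deterministic form.

If $b_j=0$, then $\gamma_j\le\theta$. Since $u\ge1$, we have $p\theta\le(1+s)/2$. The updated value of $s$ is therefore at most $\tilde k+(1+s)/2$. Initially $s\le\tilde k$, so $s\le2\tilde k+1$ at all iterations, and

$$p^{-u-1}\le\theta\le k\,p^{-u+o(1)}.\tag{5.5}$$

If $|b_j|\le\kappa_1\ell$, then $\lambda^{(j)}|b_j|\le2\kappa_1\log p$. Hence

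$$1-w_j\le\gamma_j\le p^{1-\alpha-u+2\kappa_1+o(1)}.$$

This is a negative power of $p$, which proves (W1).

Now assume the proviso of (W2) and $\|b^0\|_\infty\le p^\beta$. The distribution of $c$ stochastically dominates the truncated exponential distribution obtained at $s=0$. The latter has mean at least $1/(v+2)$ and density at most $v+1$. The distribution of $c$ is in turn dominated by the untruncated Gamma distribution. Since $v+2\le p^{\beta+2}$,

$$p^{-\beta-3}\le c\le(1+s)/v.\tag{5.6}$$

Every non-zero coordinate has $\lambda^{(j)}\ge(\sqrt\alpha-o(1))\ell$. At initialization $v$ is thus at least a constant multiple of $k\log p$, so $c=O((\log p)^{-1/2})$.

Whenever $c\le1/2$, a coordinate with $|b_j|\ge\kappa_2\ell$ receives odds at least

$$p^{-u-\beta-4+\sqrt\alpha\,\kappa_2-o(1)}\ge p^2.$$

There are at least $k/2$ such coordinates, so the updated $v$ is again at least a constant multiple of $k\log p$. The updated $c$ is again $O((\log p)^{-1/2})$, and these coordinates receive weights $w_j\le c+p^{-2}$. Induction proves (W2).

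For the sampled form with $u>1$, we use induction over a fixed number of iterations, with the hypothesis $s\le2\tilde k$. The upper bound in (5.5) holds w.h.p. by Markov's inequality. The lower bound holds w.h.p. because $\theta$ dominates $\mathrm{Beta}(1,p^u+p)$.

The inclusion probabilities of the coordinates with $|b_j|\le\kappa_1\ell$ sum to at most $p\theta+\tilde k\,p^{1-\alpha-u+2\kappa_1+o(1)}$. This is $k$ times a negative power of $p$. So w.h.p. at most $k/\log p$ of these coordinates have $\gamma_j=1$, which gives (W1) and keeps $s\le2\tilde k$.

Finally, the lower bound in (5.6) holds w.h.p. by the density bound, and $c\le(\log p)^{-1/4}$ w.h.p. by Markov's inequality. The odds bound above shows that w.h.p. $\gamma_j=1$ for all $j$ with $|b_j|\ge\kappa_2\ell$. This maintains the lower bound on $v$ and gives (W2). ∎
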